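# Functional optimal transport with a known source: polynomial minimax rates from unpaired curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional optimal transport seeks a Hilbert–Schmidt operator that pushes a source law on one function space close to a target law on another. We study how fast this can be done when both laws are supported on unit balls, the source is known, and $n$ unpaired target curves are observed. If the target is the image of the source under an operator in the Hilbert–Schmidt unit ball, the minimax $W_1$ error of the pushforward is $n^{-1/4}$ up to logarithmic factors. No assumption on densities, smoothness or dimension is needed. If the second-moment eigenvalues of the source are at most $j^{-a}$, with $a\ge1$, the rate becomes $n^{-a/(2a+2)}$. In $W_2$, the minimax rate over the trace-class unit ball is $n^{-1/6}$ up to logarithms. Over the whole Hilbert–Schmidt ball we place it between $n^{-1/6}$, up to logarithms, and $n^{-1/8}$. The upper bounds are oracle inequalities that allow misspecification. By contrast, the plug-in estimator has at best a logarithmic worst-case rate even with a known source, and so does every estimator that sees only $n$ source and target curves in total.

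**Keywords:** Optimal transport, Functional data analysis, Hilbert–Schmidt operator, Minimax rate, Domain adaptation

## 1 Introduction

One often needs to convert a population of curves into one that resembles a second population, without knowing which curve corresponds to which. Zhu et al. (2021) proposed functional optimal transport (FOT) for this task. Given a source law $\mu$ and a target law $\nu$ on Hilbert spaces, FOT minimizes
$$W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2 \tag{1}$$
over Hilbert–Schmidt operators $T$, with empirical measures in place of the laws. Their main application transfers robot trajectories from a domain with plentiful data to a domain with little. They studied consistency and listed convergence rates as the first open problem.

We address that problem in the limiting form of their application. The source is known, as when a simulator produces it, and target curves are scarce.

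The difficulty is that empirical measures on function spaces converge very slowly. Under polynomial decay of the coordinates, their worst-case Wasserstein error is a negative power of $\log n$ (Lei, 2020). Optimal transport maps of class $C^1$ also have a logarithmic minimax rate. The polynomial rates known for maps require coordinatewise smoothness and density bounds on a Hilbert cube (Ponnoprat and Imaizumi, 2025).

We show that FOT with a known source and bounded data has polynomial rates without such assumptions. Following Yatracos (1985), we compare candidate operators with the data through finitely many test functions. A single net of operators, however, gives only $n^{-1/6}$ in $W_1$. To reach $n^{-1/4}$, we split each Lipschitz test function along blocks of principal components of the target. At accuracy $\epsilon$, the first $k$ output coordinates of an operator have metric entropy of order $k/\epsilon^2$. The part of the test function belonging to the last half of those coordinates has variance of order $1/k$. The two factors of $k$ cancel.

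There are limitations. Our estimators search finite nets and are not computationally efficient. The lower bounds use sources that depend on $n$. For $W_p$ with $p>1$, we find the exact exponent only when the singular values of the operator decay sufficiently fast.

The contributions are as follows. All concern laws on unit balls.

- For a known source and the Hilbert–Schmidt unit ball, we determine the minimax $W_1$ rate up to logarithms, for every polynomial eigenvalue bound $j^{-a}$ with $a\ge 1$.
- For a known source and $1\le p\le2$, we determine the minimax $W_p$ rate up to logarithms for operators with singular values at most $j^{-(a+1)/2}$. For the whole Hilbert–Schmidt ball we obtain a polynomial upper bound.
- We show that neither the plug-in estimator nor a polynomial-size source sample gives a polynomial worst-case rate.
- We extend the upper bounds to discretely observed curves and to nonlinear maps built from a bounded kernel.

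### 1.1 Organization

Section 2 fixes the setting and Section 3 states the main results. Section 4 constructs the estimators. Section 5 contains the proofs, and Section 6 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Optimal transport

For laws $\alpha,\beta$ on a separable Hilbert space, $W_p^p(\alpha,\beta)$ is the infimum of $E\|X-Y\|^p$ over couplings of $\alpha$ and $\beta$. We always take $1\le p\le2$, so that $W_1\le W_p\le W_2$.

We use two forms of duality (Villani, 2008, Chapter 5). First, $W_1(\alpha,\beta)$ is the supremum of $\int f\,d(\alpha-\beta)$ over 1-Lipschitz $f$. Second, for laws on a compact set there are continuous $\varphi,\psi$ with
$$\varphi(x)+\psi(y)\le\|x-y\|^p,\qquad \int\varphi\,d\alpha+\int\psi\,d\beta=W_p^p(\alpha,\beta). \tag{2}$$

### 2.2 Functional data analysis

Let $H_1,H_2$ be separable, infinite-dimensional real Hilbert spaces, and write $(u\otimes v)x=\langle u,x\rangle v$. The operator $\Sigma=\int x\otimes x\,d\mu(x)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $U_1,U_2,\dots$. Let $\Pi_k$ be the projection onto the first $k$ of them.

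For $a\ge1$, let $\mathcal P_a$ be the set of laws on the unit ball of $H_1$ with $\lambda_j\le j^{-a}$ for all $j$. Since $\sum_j\lambda_j\le1$, **the class $\mathcal P_1$ contains every law on the unit ball.**

Put $\|T\|_\mu^2=\int\|Tx\|^2d\mu(x)$. For $\mu\in\mathcal P_a$,
$$W_p(T_\#\mu,T'_\#\mu)\le\|T-T'\|_\mu\le\|T-T'\|_{HS},\qquad \|T(I-\Pi_k)\|_\mu\le k^{-a/2}\|T\|_{HS}. \tag{3}$$
With $s_j(T)$ denoting singular values, we consider two classes of operators from $H_1$ to $H_2$:
$$\mathcal T=\{T:\|T\|_{HS}\le1\},\qquad \mathcal S_a=\{T:s_j(T)\le j^{-(a+1)/2}\text{ for all }j\}.$$
The class $\mathcal S_1$ contains the trace-class unit ball $\{T:\sum_js_j(T)\le1\}$.

## 3 Functional optimal transport with a known source: minimax analysis

We make the following assumption. Constants $c,C>0$ depend only on $a$ and may change between occurrences.

**(A.1)** The source $\mu\in\mathcal P_a$ is known. The target $\nu$ is any law on the unit ball of $H_2$, and we observe $n\ge4$ independent draws from it.

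We judge an estimator by its pushforward, because the operator is not identifiable. If $\mu$ is symmetric, for example, $T$ and $-T$ have the same pushforward and the same objective (1). The convexity and uniqueness statements in Zhu et al. (2021) therefore fail in general, and we do not use them.

For a class $\mathcal C$ of operators, the approximation error is
$$w_{\mathcal C}=\inf_{T\in\mathcal C}W_2(T_\#\mu,\nu).$$

**Theorem 1.** *Under (A.1), for every integer $J\ge1$ there is an estimator $\hat T\in\mathcal T$ such that*
$$E\,W_1(\hat T_\#\mu,\nu)\le CJ\Big(w_{\mathcal T}+n^{\frac1{4J}}\,n^{-\frac a{2a+2}}\Big).$$
*In particular, $J=\lceil\log n\rceil$ gives the bound $C\log n\,\big(w_{\mathcal T}+n^{-a/(2a+2)}\big)$.*

A fixed large $J$ gives a constant factor on the approximation error and an exponent arbitrarily close to $a/(2a+2)$.

**Theorem 2.** *Assume (A.1) and let $1\le p\le2$.*

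*(i) There is an estimator $\hat T\in\mathcal S_a$ with*
$$E\,W_p(\hat T_\#\mu,\nu)\le C\big(w_{\mathcal S_a}+n^{-\frac a{2ap+2}}\log n\big).$$

*(ii) There is an estimator $\hat T\in\mathcal T$ with*
$$E\,W_p(\hat T_\#\mu,\nu)\le C\big(w_{\mathcal T}+n^{-\frac a{2ap+4}}\big).$$

**Lower bounds.** The exponents in Theorems 1 and 2(i) are optimal, even when the model is correct and the estimator may output any law.

**Theorem 3.** *Let $a\ge1$, $1\le p\le2$ and $n\ge4$. There are $\mu\in\mathcal P_a$ and a finite set $\mathcal C_0\subset\mathcal T\cap\mathcal S_a$ of operators with trace norm at most one, such that every estimator $\tilde\nu$ based on $n$ draws from $T_\#\mu$ satisfies*
$$\max_{T\in\mathcal C_0}E\,W_p(\tilde\nu,T_\#\mu)\ge c\,n^{-\frac a{2ap+2}}(\log n)^{-a-\frac12}.$$

Define the minimax risk with a known source by
$$R_n(p,a,\mathcal C)=\sup_{\mu\in\mathcal P_a}\ \inf_{\hat T}\ \sup_{T\in\mathcal C}E\,W_p(\hat T_\#\mu,T_\#\mu).$$
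The three theorems immediately give the following.

**Corollary 1.** *For $a\ge1$ and $1\le p\le2$, up to powers of $\log n$,*
$$R_n(1,a,\mathcal T)\asymp n^{-\frac a{2a+2}},\qquad R_n(p,a,\mathcal S_a)\asymp n^{-\frac a{2ap+2}}.$$
*Over all sources on the unit ball, the $W_1$ rate for the Hilbert–Schmidt unit ball is thus $n^{-1/4}$, and the $W_2$ rate for the trace-class unit ball is $n^{-1/6}$, both up to logarithms.*

For $a>1$, the first exponent equals that of the root mean squared prediction error in noisy regression with a scalar response and *paired* data (Caponnetto and De Vito, 2007). Here there are no pairs, and the response is a function.

**Two obstructions.** The results require both a new estimator and knowledge of the source. Let $\hat\nu_n$ be the empirical target law.

**Proposition 1.** *For $a\ge1$ and all large $n$, there are $\mu\in\mathcal P_a$ and $T_0\in\mathcal T\cap\mathcal S_a$ such that the following holds for $\nu=(T_0)_\#\mu$. Let $\pi$ be a coupling of $\mu$ and $\hat\nu_n$, let $\eta\ge0$, and let $\hat T$ minimize*
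$$\int\|Tx-z\|^2d\pi(x,z)+\eta\|T\|_{HS}^2$$
*over a set of operators closed under multiplication by $[0,1]$. The coupling, the penalty and the set may depend on the data. Then $E\,W_1(\hat T_\#\mu,\nu)\ge c(\log n)^{-a}$.*

This covers every minimizer of (1) with $\hat\nu_n$ in place of $\nu$, for any basis truncation. It also covers every exact operator update in alternating minimization, whatever regularization is put on the coupling.

**Proposition 2.** *Suppose $\mu$ is unknown, and an operator $\hat T$ is computed from $n\ge4$ independent curves in total, a prescribed number drawn from $\mu$ and the rest from $T_\#\mu$. Then for some $\mu\in\mathcal P_a$ and $T\in\mathcal T\cap\mathcal S_a$,*
$$E\,W_1(\hat T_\#\mu,T_\#\mu)\ge c(\log n)^{-a-1/2}.$$

## 4 Approximation, functional design and estimation

We describe the estimators for $2n$ target curves, split into two samples of size $n$. Replacing $n$ by $\lfloor n/2\rfloor$ changes only constants. The first sample selects a basis. The second selects an operator, and in this section $\hat\nu_n$ denotes its empirical law.

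### 4.1 Approximation of the operator

Let $Z_1,\dots,Z_n$ be the first sample. Order orthonormal eigenvectors $V_1,V_2,\dots$ of $\hat S=n^{-1}\sum_iZ_i\otimes Z_i$ by decreasing eigenvalue. Let $\hat P_k$ be the projection onto $V_1,\dots,V_{2k}$, and put
$$r(k)^2=\int\|z-\hat P_kz\|^2d\nu(z).$$

**Lemma 1.** *Under (A.1), for positive integers $k$ and $q$:*

*(i) $E\,r(k)^2\le20(w_{\mathcal T}^2+k^{-a})$ if $k^{a+1}\le n$.*

*(ii) $E\,r(2q)^2\le24(w_{\mathcal S_a}^2+q^{-2a})$ if $q^{2a+1}\le n$.*

By a $\delta$-net of a set of operators we mean a finite subset that is $\delta$-dense for $\|\cdot\|_\mu$.

**Lemma 2.** *Let $\mu\in\mathcal P_a$ and let $P$ be an orthogonal projection on $H_2$.*

*(i) If $P$ has rank $d$, then for every integer $K\ge1$ the set $\{PT:T\in\mathcal T\}$ has a $2K^{-a/2}$-net $\mathcal N$ with $\log|\mathcal N|\le CdK$. Its elements satisfy $S=S\Pi_K$.*

*(ii) If $P$ has rank $4q$, then $\{PT:T\in\mathcal S_a\}$ has a $Cq^{-a}\sqrt{\log(2q)}$-net $\mathcal N$ with $\log|\mathcal N|\le Cq^2\log^2(2q)$.*

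### 4.2 Estimation algorithms

For Theorem 1, set
$$K=\lfloor n^{1/(a+1)}\rfloor,\qquad \epsilon=K^{-a/2},\qquad \kappa=2K^{1/J},\qquad k_\ell=\lceil K^{\ell/J}\rceil\quad(0\le\ell\le J).$$
Let $P_\ell=\hat P_{k_\ell}$, with the conventions $P_{-1}=0$ and $k_{-1}=1$. Then
$$k_\ell\le\kappa k_{\ell-1},\qquad K/n\le\epsilon^2,\qquad k_\ell\epsilon^2\le1. \tag{4}$$

Put $D_\ell=P_\ell-P_{\ell-1}$ and $\tau_\ell=\sqrt\kappa/(k_\ell\epsilon)$. Let $\mathcal G_\ell$ consist of the 2-Lipschitz functions $g$ on $H_2$ with
$$g=g\circ P_\ell,\qquad |g(z)|\le\min\{\|D_\ell z\|,\tau_\ell\}.$$
Define
$$d_\ell(\alpha,\beta)=\sup_{g\in\mathcal G_\ell}\int g\,d(\alpha-\beta),\qquad b_\ell(\alpha)=\int(\|D_\ell z\|-\tau_\ell)_+\,d\alpha(z).$$

**Lemma 3.** *If $\alpha$ and $\beta$ have bounded support in the range of $P_J$, then*
$$W_1(\alpha,\beta)\le\sum_{\ell=0}^J\big[d_\ell(\alpha,\beta)+b_\ell(\alpha)+b_\ell(\beta)\big].$$

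**Algorithm 1: Estimation by blocks of principal components**

1. For each $\ell$, take the $2\epsilon$-net $\mathcal N_\ell$ of $\{P_\ell T:T\in\mathcal T\}$ from Lemma 2(i).
2. For each ordered pair $S,S'\in\mathcal N_\ell$, choose $g\in\mathcal G_\ell$ that attains $d_\ell(S_\#\mu,S'_\#\mu)$ to within $\epsilon$. Call the resulting finite family $\mathcal F_\ell$.
3. Output a minimizer $\hat T$ over $\mathcal N_J$ of
$$\Psi(T)=\sum_{\ell=0}^J\Big[\max_{g\in\mathcal F_\ell}\Big|\int g\,d(T_\#\mu-\hat\nu_n)\Big|+b_\ell(T_\#\mu)\Big].$$

The output uses $K$ source basis functions and $2K$ target basis functions.

For Theorem 2 we use one net and the following selection rule. We claim no novelty for this lemma; see Section 6.1.

**Lemma 4.** *Let $\beta_1,\dots,\beta_M$ be known laws and $\rho$ an unknown law on the unit ball of a Euclidean space. From $n$ draws from $\rho$ one can select an index $\hat\jmath$ with*
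$$E\,W_p(\beta_{\hat\jmath},\rho)\le5\min_iW_p(\beta_i,\rho)+C\Big(\frac{\log(2M)}n\Big)^{\frac1{2p}}.$$

In the coordinates $V_1,V_2,\dots$, all nets and test functions can be fixed before seeing the data. With a measurable choice of eigenvectors and a fixed rule for ties, the estimators are therefore measurable.

### 4.3 Design points and nonlinear maps

**Corollary 2.** *Let $\mu,\nu$ be laws on the unit balls. Run the estimators with a known source $\mu'\in\mathcal P_a$ and with draws from a law $\nu'$ on the unit ball. The bounds of Theorems 1 and 2 then hold for $(\mu,\nu)$, with $w_{\mathcal C}$ replaced by*
$$w_{\mathcal C}+W_2(\mu,\mu')+W_2(\nu,\nu').$$

For $a=1$, the law $\mu'$ may be any empirical source law. For design points, suppose the target curves are 1-Lipschitz on $[0,1]$, lie in the unit ball of $L^2$, and are recorded at $d\ge2$ equally spaced points. Linear interpolation followed by projection onto the ball gives $W_2(\nu,\nu')\le1/(d-1)$. Thus $d$ of order $n^{a/(2a+2)}$ preserves the rate in Theorem 1.

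**Corollary 3.** *Let $\mu$ be a known law on any measurable space, and let $\Phi$ be a measurable feature map into the unit ball of $H_1$ with $\Phi_\#\mu\in\mathcal P_a$. For targets on the unit ball, Theorems 1 and 2(ii) hold for the nonlinear maps $T\circ\Phi$, $T\in\mathcal T$.*

These maps form the unit ball of a vector-valued reproducing kernel Hilbert space. The condition with $a=1$ is automatic.

## 5 Proofs

**Notations.** We write $\preceq$ for the order on self-adjoint operators. We use three standard results.

- *Bernstein's maximal inequality* (van der Vaart, 1998, Lemma 19.33). If $\mathcal F$ is finite, and $|g|\le\tau$ and $\int g^2d\nu\le\sigma^2$ for all $g\in\mathcal F$, then
$$E\max_{g\in\mathcal F}\Big|\int g\,d(\hat\nu_n-\nu)\Big|\le C\Big(\sigma\sqrt{\frac{\log(2|\mathcal F|)}n}+\tau\frac{\log(2|\mathcal F|)}n\Big). \tag{5}$$
- *Embeddings.* For $p\ge1$, the interval $[0,1]$ with metric $|s-t|^{1/p}$ embeds isometrically in a Hilbert space (Schoenberg, 1938). Any $M\ge2$ points of a Hilbert space admit a linear map into $\mathbb R^k$, $k\le C\log M$, that multiplies their distances by factors in $[1,2]$ (Johnson and Lindenstrauss, 1984).
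- *Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\theta\in\{0,1\}^m$, and let $h$ be the Hamming distance. If the Kullback–Leibler divergence between neighbours is at most $2/3$, every estimator satisfies $\max_\theta E_\theta\,h(\hat\theta,\theta)\ge m/5$.

### Approximation analysis

*Proof of Lemma 1.* We first show that for every deterministic orthogonal projection $P$ of rank at most $k$,
$$E\,r(k)^2\le8\int\|z-Pz\|^2d\nu+\frac{4k}n. \tag{6}$$
Take a further independent draw $Z_{n+1}$ and set
$$\tilde S=\frac1n\sum_{i=1}^{n+1}Z_i\otimes Z_i,\qquad u=\frac1n\sum_{i=1}^{n+1}\|Z_i-PZ_i\|^2,\qquad \lambda=\frac uk+\frac1n.$$
All three are symmetric functions of the $n+1$ draws.

By Ky Fan's principle, the eigenvalues of $\tilde S$ after the first $k$ sum to at most $u$. Since $\hat S\preceq\tilde S$, the eigenvalue of $\hat S$ with index $2k+1$ is at most $u/k\le\lambda$. Also $\tilde S+\lambda\preceq2(\hat S+\lambda)$, because $\|Z_{n+1}\|\le1$ and $\lambda\ge1/n$. Hence
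$$I-\hat P_k\preceq2\lambda(\hat S+\lambda)^{-1}\preceq4\lambda(\tilde S+\lambda)^{-1}.$$
Evaluate at $Z_{n+1}$ and use exchangeability:
$$E\,r(k)^2\le\frac{4n}{n+1}E\big[\lambda\operatorname{tr}\{\tilde S(\tilde S+\lambda)^{-1}\}\big]\le\frac{4n}{n+1}E[k\lambda+u].$$
As $k\lambda+u=2u+k/n$ and $Eu=\frac{n+1}n\int\|z-Pz\|^2d\nu$, this proves (6).

If $A$ has rank at most $k$ and $P$ projects onto its range, then for every $T$,
$$\Big(\int\|z-Pz\|^2d\nu\Big)^{1/2}\le W_2(T_\#\mu,\nu)+\|T-A\|_\mu. \tag{7}$$
For (i), take $T\in\mathcal T$ and $A=T\Pi_k$. Combine (3), (6), (7) and $k/n\le k^{-a}$, and take the infimum over $T$.

For (ii), write the singular value decomposition of $T\in\mathcal S_a$ as $T=\sum_js_ju_j\otimes v_j$. Let $T'$ be the part with $j>q$. Then $\|T'\|_{HS}^2\le q^{-a}$, so (3) gives
$$\|T'(I-\Pi_q)\|_\mu\le q^{-a}. \tag{8}$$
The operator $A=T-T'+T'\Pi_q$ has rank at most $2q$, and $T-A=T'(I-\Pi_q)$. Apply (6) and (7) with $k=2q$, using $q/n\le q^{-2a}$. ∎

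*Proof of Lemma 2.* (i) Put $\epsilon=K^{-a/2}$. By (3), replacing $PT$ with $PT\Pi_K$ costs at most $\epsilon$. Represent the latter by the vectors $(i^{-a/2}PTU_i)_{i\le K}$. These fill an ellipsoid $\mathcal E\subset\mathbb R^{dK}$ with semiaxes $i^{-a/2}\ge\epsilon$, each repeated $d$ times. Euclidean distance in $\mathcal E$ dominates $\|\cdot\|_\mu$.

Take a maximal $\epsilon$-separated subset of $\mathcal E$. The open balls of radius $\epsilon/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes, its size is at most
$$\prod_{i\le K}\Big(\frac{3i^{-a/2}}\epsilon\Big)^d=\Big(3^K\Big(\frac{K^K}{K!}\Big)^{a/2}\Big)^d\le(3e^{a/2})^{dK}.$$

(ii) Keep the notation of (8). Let $d_j=\lceil q^2/j\rceil$ and
$$\tilde T=\sum_{j\le q}s_j(\Pi_{d_j}u_j)\otimes v_j+T'\Pi_q.$$
Since the $v_j$ are orthonormal,
$$\|T-\tilde T\|_\mu^2\le\sum_{j\le q}j^{-a-1}d_j^{-a}+q^{-2a}\le q^{-2a}(2+\log q).$$

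The operator $P\tilde T$ is determined by the vectors $\Pi_{d_j}u_j$ and $s_jPv_j$ for $j\le q$, together with the $4q\times q$ matrix $PT'\Pi_q$. These comprise at most $Cq^2\log(2q)$ coordinates in $[-1,1]$.

Group the operators according to the cell of mesh $q^{-a-3}$ that contains this array. There are at most $\exp\{Cq^2\log^2(2q)\}$ groups. Within a group, each of the $q$ rank-one terms varies by at most $3q^{-a-2}$ in Hilbert–Schmidt norm, and the matrix varies by at most $2q^{-a-2}$. Choosing one $PT$ from each nonempty group gives the net. ∎

*Proof of Lemma 3.* Let $f$ be 1-Lipschitz with $f(0)=0$. On the range of $P_J$,
$$f=\sum_{\ell=0}^Jf_\ell,\qquad f_\ell=f\circ P_\ell-f\circ P_{\ell-1}.$$
Each $f_\ell$ is 2-Lipschitz, depends only on $P_\ell z$, and satisfies $|f_\ell(z)|\le\|D_\ell z\|$. Clipping it to $[-\tau_\ell,\tau_\ell]$ gives an element of $\mathcal G_\ell$ and changes its value by at most $(\|D_\ell z\|-\tau_\ell)_+$. Integrate against $\alpha-\beta$ and take the supremum over $f$. ∎

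### Upper bounds

*Proof of Theorem 1.* Fix $T_0\in\mathcal T$ and put $w=W_2((T_0)_\#\mu,\nu)\ge w_{\mathcal T}$. Write $r_\ell^2=\int\|z-P_\ell z\|^2d\nu$. Lemma 1(i) and $r_{-1}\le1$ give
$$E\,r_\ell^2\le20(w^2+k_\ell^{-a}),\qquad -1\le\ell\le J. \tag{9}$$

*Step 1: the finite families suffice.* Let $T,T'\in\mathcal T$, and choose $S,S'\in\mathcal N_\ell$ within $2\epsilon$ of $P_\ell T$ and $P_\ell T'$. Every $g\in\mathcal G_\ell$ is 2-Lipschitz and factors through $P_\ell$. Hence $|\int g\,d(T_\#\mu-S_\#\mu)|\le4\epsilon$, and likewise for $T'$ and $S'$. Using the function chosen for $(S,S')$, we obtain
$$d_\ell(T_\#\mu,T'_\#\mu)\le\max_{g\in\mathcal F_\ell}\Big|\int g\,d(T_\#\mu-T'_\#\mu)\Big|+17\epsilon.$$
By Lemma 3, all $T,T'\in\mathcal N_J$ therefore satisfy
$$W_1(T_\#\mu,T'_\#\mu)\le\Psi(T)+\Psi(T')+17(J+1)\epsilon. \tag{10}$$

*Step 2: comparison with an oracle.* Choose $T_*\in\mathcal N_J$ within $2\epsilon$ of $P_JT_0$. Then
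$$v:=W_1((T_*)_\#\mu,\nu)\le2\epsilon+w+r_J,$$
so $Ev\le C(w+\epsilon)$ by (9). Put
$$\Delta_\ell=\max_{g\in\mathcal F_\ell}\Big|\int g\,d(\hat\nu_n-\nu)\Big|.$$
The test functions are 2-Lipschitz and the integrand of $b_\ell$ is 1-Lipschitz. Hence
$$\Psi(T_*)\le\sum_{\ell=0}^J\big[3v+\Delta_\ell+b_\ell(\nu)\big].$$
Since $\Psi(\hat T)\le\Psi(T_*)$, inequality (10) yields
$$W_1(\hat T_\#\mu,\nu)\le CJ(v+\epsilon)+2\sum_{\ell=0}^J\big[\Delta_\ell+b_\ell(\nu)\big]. \tag{11}$$

*Step 3: the clipping error.* We have $\|D_\ell z\|\le\|z-P_{\ell-1}z\|$, and therefore
$$b_\ell(\nu)\le\min\{r_{\ell-1},\,r_{\ell-1}^2/\tau_\ell\}.$$
If $w^2\ge k_{\ell-1}^{-a}$, the first bound and (9) give $Eb_\ell(\nu)\le\sqrt{40}\,w$. Otherwise the second bound and (4) give
$$Eb_\ell(\nu)\le40\,k_{\ell-1}^{-a}k_\ell\,\epsilon/\sqrt\kappa\le40\sqrt\kappa\,\epsilon.$$

*Step 4: the stochastic error.* Condition on the first sample. Every $g\in\mathcal F_\ell$ satisfies $|g|\le\tau_\ell$ and $\int g^2d\nu\le r_{\ell-1}^2$. By Lemma 2(i) and (4),
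$$\frac{\log(2|\mathcal F_\ell|)}n\le\frac{Ck_\ell K}n\le Ck_\ell\epsilon^2.$$
Apply (5), average over the first sample using (9), and use (4) again:
$$E\Delta_\ell\le C\big[(w+k_{\ell-1}^{-a/2})\sqrt{k_\ell}\,\epsilon+\tau_\ell k_\ell\epsilon^2\big]\le C(w+\sqrt\kappa\,\epsilon).$$

Substituting in (11) gives $E\,W_1(\hat T_\#\mu,\nu)\le CJ(w+\sqrt\kappa\,\epsilon)$. Finally, $\sqrt\kappa\le\sqrt2\,n^{1/(4J)}$ and $\epsilon\le Cn^{-a/(2a+2)}$. Take the infimum over $T_0$. ∎

*Proof of Lemma 4.* For each pair $(i,j)$, choose potentials (2) on the unit ball for $(\beta_i,\beta_j)$, normalized by $\int\psi\,d\beta_j=0$. Define
$$f_{ij}(z)=\sup_{\|x\|\le1}\{\varphi(x)-2\|x-z\|^p\}.$$
This function is continuous, with oscillation at most 8 on the ball. Since $\|x-y\|^p\le2\|x-z\|^p+2\|z-y\|^p$,
$$\varphi(x)-2\|x-z\|^p\le f_{ij}(z)\le2\|z-y\|^p-\psi(y).$$
Integrating over optimal couplings gives
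$$W_p^p(\beta_i,\beta_j)-2W_p^p(\beta_i,\rho)\le\int f_{ij}\,d\rho\le2W_p^p(\beta_j,\rho). \tag{12}$$

Let $\hat\rho$ be the empirical law, and let $\hat\jmath$ minimize $\max_i\int f_{ij}\,d\hat\rho$ over $j$. Put $\Delta=\max_{i,j}|\int f_{ij}\,d(\hat\rho-\rho)|$. For every $i$, (12) and the choice of $\hat\jmath$ give
$$W_p^p(\beta_i,\beta_{\hat\jmath})\le2W_p^p(\beta_i,\rho)+\max_{i'}\int f_{i'i}\,d\hat\rho+\Delta\le4W_p^p(\beta_i,\rho)+2\Delta.$$
By (5) applied to the centred functions, together with $\Delta\le8$, we have $E\Delta\le C\sqrt{\log(2M)/n}$. Take $p$th roots and apply the triangle inequality and Jensen's inequality. ∎

*Proof of Theorem 2.* Let $\mathcal C$ be either class, let $P=\hat P_k$, and let $\mathcal N$ be a $\delta$-net of $\{PT:T\in\mathcal C\}$. Both classes are preserved by $T\mapsto PT$, and their elements have operator norm at most one.

Apply Lemma 4 to the laws $S_\#\mu$, $S\in\mathcal N$, and to the projected second sample, whose law is $\rho=P_\#\nu$. Some candidate is within $w_{\mathcal C}+\delta$ of $\rho$, and $W_p(\rho,\nu)\le r(k)$. Thus
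$$E\,W_p(\hat T_\#\mu,\nu)\le5(w_{\mathcal C}+\delta)+E\,r(k)+C\Big(\frac{\log(2|\mathcal N|)}n\Big)^{\frac1{2p}}.$$

For (i), take $q=\lfloor n^{1/(2ap+2)}\rfloor$ and $k=2q$. Lemmas 1(ii) and 2(ii), with $(q^2/n)^{1/(2p)}\le q^{-a}$, bound the right side by $C(w_{\mathcal S_a}+q^{-a}\log n)$.

For (ii), take $k=K=\lfloor n^{1/(ap+2)}\rfloor$. Lemmas 1(i) and 2(i), with $(K^2/n)^{1/(2p)}\le K^{-a/2}$, bound it by $C(w_{\mathcal T}+K^{-a/2})$. ∎

*Proof of Corollaries 2 and 3.* Corollary 2 follows from the triangle inequality, since every operator in either class is a contraction. For Corollary 3, apply the theorems to the source $\Phi_\#\mu$. ∎

### Lower bounds

*Proof of Theorem 3.* We arrange mass along many paths. An operator can advance the mass on each path by one step. This changes the target law only at the endpoints, so it is hard to detect. The geometry of the paths ensures that the change nevertheless has a large transport cost.

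*Step 1: the paths.* Set $m=\lceil n^{1/(ap+1)}\rceil$ and $L=\lceil m^{ap/2}\rceil$, so that $mL^2\ge n$. Take a curve $\gamma$ in a Hilbert space with $\gamma(0)=0$ and $\|\gamma(s)-\gamma(t)\|=|s-t|^{1/p}$. Take orthonormal vectors $e_1,\dots,e_m$ orthogonal to the curve.

Apply the Johnson–Lindenstrauss embedding to the origin and the points $e_j+\gamma(t/L)$, for $1\le j\le m$ and $0\le t\le L$. We obtain points $y_{j,t}\in\mathbb R^k$, with $k\le C\log n$, such that
$$\|y_{j,t}\|\le3,\qquad \|y_{j,t+1}-y_{j,t}\|\le2m^{-a/2},$$
$$\|y_{j,t}-y_{j,t'}\|^p\ge\frac{|t-t'|}L,\qquad \|y_{j,t}-y_{j',t'}\|\ge1\quad(j\ne j'). \tag{13}$$

*Step 2: the source.* Identify $\mathbb R^k\oplus(\mathbb R^k)^m$ with a subspace of $H_1$. Let $\iota_j$ insert a vector in the $j$th of the last $m$ blocks, and put $b^2=(2k)^{-a}/13$.

To draw from $\mu$, choose $j$ uniformly. With probability $1/3$ each, output $b(y_{j,0},0)$ or $b(y_{j,L},0)$. Otherwise choose $t\in\{0,\dots,L-1\}$ uniformly and output
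$$b\big(y_{j,t},\ \sqrt m\,\iota_j(y_{j,t+1}-y_{j,t})\big).$$

Every output has squared norm at most $13b^2\le k^{-a}$. Thus $\mu$ is supported on the unit ball, and $\lambda_i\le i^{-a}$ for $i\le k$.

On the last $m$ blocks, the quadratic form of $\Sigma$ is block diagonal, with norm at most $4b^2m^{-a}\le(2km)^{-a}$. By the min–max principle, this bounds $\lambda_i$ for $i>k$. The rank of $\Sigma$ is at most $2km$, so $\mu\in\mathcal P_a$.

*Step 3: the operators.* Identify $\mathbb R^k$ with a subspace of $H_2$. For $\theta\in\{0,1\}^m$, put
$$T_\theta(u_0,u_1,\dots,u_m)=b'\Big(u_0+m^{-1/2}\sum_j\theta_ju_j\Big),\qquad b'=2^{-1/2}k^{-(a+1)/2},$$
and extend by zero. We have $T_\theta T_\theta^*\preceq k^{-a-1}I_k$. Hence $T_\theta$ lies in $\mathcal T\cap\mathcal S_a$ and has trace norm at most one.

Let $z_{j,t}=bb'y_{j,t}$ and $\nu_\theta=(T_\theta)_\#\mu$. The source point indexed by $(j,t)$ is sent to $z_{j,t+\theta_j}$, while the two endpoint atoms do not move. The changes along each path telescope:
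$$\nu_\theta=\nu_0+\frac1{3mL}\sum_j\theta_j\big(\delta_{z_{j,L}}-\delta_{z_{j,0}}\big). \tag{14}$$

*Step 4: separation.* Given $\theta$ and $\theta'$, define $F(z_{j,t})=(\theta_j-\theta'_j)t/L$. By (13), any two support points satisfy
$$|F(z)-F(z')|\le2(bb')^{-p}\|z-z'\|^p.$$
Integrating over any coupling and using (14),
$$W_p^p(\nu_\theta,\nu_{\theta'})\ge\frac{(bb')^p}2\int F\,d(\nu_\theta-\nu_{\theta'})=\frac{(bb')^p}{6L}\,\frac{h(\theta,\theta')}m. \tag{15}$$

*Step 5: testing.* Every endpoint has mass at least $1/(3m)$ under every $\nu_\theta$. For neighbours $\theta$ and $\theta'$, (14) therefore gives
$$\mathrm{KL}(\nu_\theta^{\otimes n}\,\|\,\nu_{\theta'}^{\otimes n})\le n\chi^2(\nu_\theta\,\|\,\nu_{\theta'})\le\frac{2n}{3mL^2}\le\frac23.$$

Let $\nu_{\hat\theta}$ be a member of the family nearest to $\tilde\nu$ in $W_p$. The triangle inequality, (15), and $x^{1/p}\ge x$ on $[0,1]$ give
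$$W_p(\tilde\nu,\nu_\theta)\ge\frac12W_p(\nu_{\hat\theta},\nu_\theta)\ge\frac{bb'}{2(6L)^{1/p}}\,\frac{h(\hat\theta,\theta)}m.$$
By Assouad's lemma, the maximal risk is at least $bb'(6L)^{-1/p}/10$. It remains to note that $bb'\ge c(\log n)^{-a-1/2}$ and $L^{-1/p}\ge cn^{-a/(2ap+2)}$. ∎

*Proof of Proposition 1.* Let $k=\lceil16\log n\rceil$ and $b=k^{-a/2}$. Let $\mu$ be the law of $b\xi$, where $\xi$ is uniform on $\{-1,1\}^k$, and let $T_0=k^{-(a+1)/2}I_k$. These belong to the required classes. Every target point has norm $R=k^{-a}$, and the target second-moment operator is $R^2I_k/k$.

Let $\bar\xi(z)$ be the conditional mean of $\xi$ given $z$ under $\pi$. Every atom of $\hat\nu_n$ has mass at least $1/n$, so the conditional law of $\xi$ has density at most $n$ with respect to the uniform law. By Jensen's inequality,
$$e^{\langle u,\bar\xi(z)\rangle}\le n\,E\,e^{\langle u,\xi\rangle}\le ne^{\|u\|^2/2}.$$
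Taking $u=\bar\xi(z)$ gives $\|\bar\xi(z)\|^2\le2\log n$.

Let $\hat S$ be the second-moment operator of $\hat\nu_n$, and let $\Pi$ project onto the copy of $\mathbb R^k$ in $H_1$. Compare $\hat T$ with $t\hat T$ as $t\uparrow1$, and then apply Cauchy–Schwarz:
$$\|\hat T\|_\mu^2\le\int\langle\hat Tx,z\rangle\,d\pi=b\int\langle\bar\xi(z),\Pi\hat T^*z\rangle\,d\hat\nu_n\le\sqrt{2\log n\,\|\hat S\|_{op}}\;b\|\hat T\Pi\|_{HS}.$$
Since $b\|\hat T\Pi\|_{HS}=\|\hat T\|_\mu$, we get $\|\hat T\|_\mu^2\le2\log n\,\|\hat S\|_{op}$.

The Hilbert–Schmidt variance bound for $\hat S$ gives $E\|\hat S\|_{op}\le R^2(k^{-1}+n^{-1/2})$. Hence $E\|\hat T\|_\mu^2\le R^2/4$ for large $n$. Testing against $z\mapsto\|z\|$ yields
$$E\,W_1(\hat T_\#\mu,\nu)\ge R-E\|\hat T\|_\mu\ge R/2.$$
∎

*Proof of Proposition 2.* Put
$$N=10n^2,\qquad k=\lceil8\log(20N^2)\rceil,\qquad b=k^{-(a+1)/2},\qquad R=b^2\sqrt k.$$
Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{-1,1\}^k$, and draw an independent uniform sign $\sigma$. Let $\mu=N^{-1}\sum_i\delta_{b\xi_i}$ and $T_\sigma=\sigma bI_k$. The source has rank at most $k$ and its points have squared norm $k^{-a}$, so $\mu\in\mathcal P_a$. Also $T_\sigma\in\mathcal T\cap\mathcal S_a$.

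Generate the observations from independent uniform indices in $\{1,\dots,N\}$. Let $D$ be the event that these indices are distinct. Let $G$ be the event that $\langle\xi_i,\xi_j\rangle\ge-k/2$ for all $i,j$. The union bound and Hoeffding's inequality give $P(D\cap G)\ge0.9$. On $G$, the supports of $(T_\sigma)_\#\mu$ and $(T_{-\sigma})_\#\mu$ are at distance at least $R$.

On $D$, reverse $\sigma$ and reverse every $\xi_i$ that appears in the target sample. This preserves the joint law and leaves the observations unchanged. It replaces $\mu$ by a law $\mu'$ at total variation distance at most $n/N$.

Let $\overline W\le W_1$ be the transport metric for the cost $\min\{\|x-y\|,R\}$. On $D\cap G$, the triangle inequality gives
$$\overline W\big(\hat T_\#\mu,(T_\sigma)_\#\mu\big)+\overline W\big(\hat T_\#\mu',(T_{-\sigma})_\#\mu'\big)\ge R-\frac{2Rn}N\ge0.8R.$$
The two terms have equal expectations on $D$. The average risk is therefore at least $R/3$, and $R=k^{-a-1/2}\ge c(\log n)^{-a-1/2}$. ∎

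## 6 Discussions and Future Work

For bounded data and a known source, the worst-case error of FOT decays polynomially, although the plug-in estimator converges no faster than logarithmically. The table gives the case $a=1$, ignoring logarithmic factors.

| Unit ball of operators | Loss | Lower bound | Upper bound |
|---|---|---|---|
| Hilbert–Schmidt | $W_1$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Trace class | $W_p$, $1\le p\le2$ | $n^{-1/(2p+2)}$ | $n^{-1/(2p+2)}$ |
| Hilbert–Schmidt | $W_2$ | $n^{-1/6}$ | $n^{-1/8}$ |

### 6.1 Related work

The closest results on rates in function spaces are those of Lei (2020) and Ponnoprat and Imaizumi (2025). The latter estimate the optimal transport map itself from two samples. That task differs from ours, and neither set of results implies the other. Jin et al. (2026) study paired data in Gaussian spaces, and Choi et al. (2026) prove population-level consistency for neural transport in Hilbert spaces. Balakrishnan (2026) studies the estimation of transport maps from a known source in $\mathbb R^d$.

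Selection through tests attached to pairs of candidates goes back to Yatracos (1985). Bousquet et al. (2019) determine its optimal constants in total variation. Baraud (2021) gives a general theory that includes $W_1$ on an interval. Chae (2022) uses pairwise Kantorovich potentials to derive $W_1$ rates from the entropy of a generator class in finite dimension. For $p=2$, the test function in Lemma 4 appears, with a different normalization, in the preprint arXiv:2612.27425.

The exchangeability argument in Lemma 1 adapts an idea used for ridge regression by Mourtada and Rosasco (2022). Proposition 2 uses a standard collision argument, as in Bousquet et al. (2019).

To our knowledge, two ingredients are new. One is the decomposition by principal components behind Theorem 1, which improves the exponent obtained from a single net. The other is the path construction in Theorem 3, which shows that the improved exponent is optimal.

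### 6.2 Future work

- We have not determined the $W_2$ exponent for the whole Hilbert–Schmidt ball. It lies between $a/(4a+4)$ and $a/(4a+2)$. Lemma 3 relies on the linear dual form of $W_1$, and our argument does not carry over to $W_2$.
- The exact logarithmic factors remain open. So does the question of whether the factor $J$ on the approximation error in Theorem 1 can be removed.
- It would be useful to identify conditions on the source under which these rates can be attained in polynomial time, or with polynomially many source curves.
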